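# Adaptive kNN with Local Metrics: A Stronger General Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Lai (2021) bound the excess risk of an adaptive kNN classifier by an integral over the points that Euclidean balls fail to resolve. We construct a classifier that keeps this guarantee and, at the same time, competes with arbitrary overlapping regions, each carrying its own metric. The bound needs no margin, smoothness or tail assumption, and it can be smaller by a power of $N$. In the minimax rate for distributions with tails, it replaces the ambient dimension by the number of relevant directions. It also raises the dimension-free exponent of Zhao and Lai from $\min\{\beta,2\beta/(2\beta+1)\}$ to $1$ when the tail parameter satisfies $\beta\ge1$, and to $(2-\beta)/(3-2\beta)$ when $\beta<1$. No classifier obeying their general bound can achieve a better exponent.

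## 1 Introduction

The k nearest neighbor (kNN) classifier labels a test point by a vote among the $k$ closest of $N$ training samples. With a well chosen $k$, it is minimax rate optimal when the feature density is bounded below (Audibert and Tsybakov 2007; Chaudhuri and Dasgupta 2014). When the density has tails, $k$ should depend on the test point (Gadat, Klein, and Marteau 2016; Zhao and Lai 2019).

Balsubramani et al. (2019) proposed increasing $k$ until the vote is significant, and proved a pointwise guarantee in terms of a quantity called the advantage. Zhao and Lai (2021) bounded the overall excess risk of such a rule by an integral over a hard region, and derived their convergence rates from this general bound. In both works, difficulty is measured by balls of one fixed metric. A point counts as hard whenever these balls are uninformative, even if a long slab or a halfspace around it contains ample evidence. Locally adapted metrics are an old remedy in practice (Hastie and Tibshirani 1996), and kNN regression after an estimated projection has been analyzed under model assumptions (Klock, Lanteri, and Vigogna 2020). We know of no version of the general bound that covers them.

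In this paper, we prove one. Our classifier starts from the Euclidean rule and learns where to overrule it by adaptive kNN rules that work inside a region and use another metric. Ordinary validation does not give such a result: without a margin assumption, its remainder has order $N^{-1/2}$, which can far exceed the original bound. We obtain three improvements.

1. Any regions can be removed from the hard set, each at a price determined by that region alone. The rest of the original bound keeps its coefficient of one (Theorem 1).
2. Under margin, smoothness and tail assumptions, the rate is governed by the best metric, which is unknown and may change between regions (Theorem 2).
3. For the symmetric distributions with a linear boundary studied by Zhao and Lai (2021), the rate improves polynomially for every tail parameter. The new exponent is optimal among classifiers satisfying their general bound (Theorems 3 and 4).

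Several ingredients come from earlier work. The stopping rule and the advantage are due to Balsubramani et al. (2019). Our second stage uses sleeping experts (Freund et al. 1997) with the Prod update (Cesa-Bianchi, Mansour, and Stoltz 2007; Gaillard, Stoltz, and van Erven 2014). It protects a baseline through a large prior weight, as in (Sani, Neu, and Lazaric 2014). Sleeping experts were used for local adaptivity by Kuzborskij and Cesa-Bianchi (2020), and for overlapping groups by Tosh and Hsu (2022). Fast rates for groups are studied in (Ardeshir et al. 2026; Sun et al. 2026). A guarantee on each group does not control the damage done outside the groups. We control it by a cascade of levels, each of which demands a minimum gain for every changed prediction.

Section 2 defines the classifier and Section 3 states the general bound. Sections 4 and 5 derive rates, Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

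## 2 The Proposed Method

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,1\}$. As in (Zhao and Lai 2021), the law $\mu$ of $X$ has a density $f$. Write $\eta(x)=\mathbb E[Y\mid X=x]$ and $\eta(S)=\mathbb E[Y\mid X\in S]$, with $\eta(S)=0$ if $\mu(S)=0$. A classifier $g$ trained on $N\ge6$ i.i.d. samples has excess risk

$$R-R^*=\mathbb E\big[|\eta(X)|\,\mathbf 1(g(X)\ne\operatorname{sign}\eta(X))\big].\tag{1}$$

The expectation includes the training data and any randomization.

Fix a class $\mathcal A$ of Borel regions that has finite VC dimension $V$ and contains $\mathbb R^d$ and all closed halfspaces. For example, it may also contain all ellipsoids, simplices and parallelepipeds. We make the customary measurability assumptions of VC theory. Fix $\delta\in(0,1/N]$ and $m_{max}\in\{2,3,\dots,\infty\}$, and set

$$n=\lfloor N/3\rfloor,\quad L=\ln\frac{2N}{\delta},\quad \sigma_k=\sqrt{\frac{2L}{k}},\quad \tau=\frac{(V+d^2)\ln N+\ln(1/\delta)}{N}.\tag{2}$$

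Note that $n\ge N/4$ and $L/n\le8\tau$. Take three disjoint subsamples $D_1,D_2,D_3$ of size $n$.

The first stage defines a local rule for each $A\in\mathcal A$, each nonzero positive semidefinite matrix $M$, and each $K\in\{1,\dots,n\}$. The output $0$ means abstention.

**Algorithm 1: The local rule $h_{A,M,K}(x)$**

1. If $x\notin A$, return $0$.
2. Order the $n_A$ samples of $D_1$ that lie in $A$ by $(X-x)^\top M(X-x)$, breaking ties by index. Let $\hat\eta_k$ be the mean of the first $k$ labels.
3. Return $\operatorname{sign}\hat\eta_k$ for the smallest $k\le\min\{K,n_A\}$ with $|\hat\eta_k|>2\sigma_k$. If there is none, return $0$.

The baseline $g_0$ is the Euclidean rule $h_{\mathbb R^d,\mathrm{Id},n}$, with $0$ replaced by $1$. The second stage decides where to reverse it.

**Algorithm 2: Correction of the baseline**

1. Let $\mathcal U$ consist of all sets $\{x:h_{A,M,K}(x)=-g_0(x)\}$. Form $\mathcal U_0$ by keeping one member for each distinct intersection with the features of $D_2$. Put $\pi=\delta/(64|\mathcal U_0|)$.
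2. For each level $i=1,\dots,I=\lceil\log_2n\rceil$, put $\theta_i=2^{-i-1}$. Initialize $w_i^+(U)=\pi$ for $U\in\mathcal U_0$. Initialize $w_i^-(F)=\pi^{|F|}$ for all $F\subseteq\mathcal U_0$ with $0\le|F|\le m_{max}$. The current weights define the functions $q_0=1$ and
$$\begin{gathered}W_i^+(x)=\sum_{U\ni x}w_i^+(U),\qquad W_i^-(x)=\sum_{F:\,x\notin\bigcup F}w_i^-(F),\\ q_i=q_{i-1}\frac{W_i^-}{W_i^++W_i^-},\qquad u_i=q_{i-1}-q_i.\end{gathered}\tag{3}$$
3. For each $(X,Y)$ in $D_3$ in turn, record the function $q_I$. Then put $G_i=\frac{\theta_i}{2}(-g_0(X)Y-\theta_i)$ and update all weights simultaneously:
$$\begin{aligned}w_i^+(U)&\leftarrow w_i^+(U)\,[1+\mathbf 1(X\in U)\,q_i(X)\,G_i],\\ w_i^-(F)&\leftarrow w_i^-(F)\,[1-\mathbf 1(X\notin\textstyle\bigcup F)\,u_i(X)\,G_i].\end{aligned}\tag{4}$$
4. To classify $x$, draw one of the $n$ recorded functions uniformly. Return $g_0(x)$ with probability $q_I(x)$, and $-g_0(x)$ otherwise.

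Here $u_i$ is the probability of a reversal at level $i$, and $q_i$ is the probability of no reversal up to that level. Level $i$ rewards a reversal only when it gains more than $\theta_i$ on average. Almost all the initial weight is on $F=\emptyset$, which always supports the baseline.

The choices $\delta=N^{-2}$ and $m_{max}=\infty$ give every rate below, so no tuning is needed. The gain is statistical rather than computational. Algorithm 2 stores $N^{O((V+d^2)m_{max})}$ weights, and is much more expensive than the original rule even when $m_{max}=2$.

## 3 General Bound

For $x\in A$ and $r\in(0,\infty]$, define the neighborhood

$$B_{A,M}(x,r)=\{x'\in A:(x'-x)^\top M(x'-x)<r^2\}.\tag{5}$$

Call $r$ *admissible* at $x$ if $\eta(x)\ne0$ and $\eta(x)\,\eta(B_{A,M}(x,r'))\ge0$ for all $r'\le r$. With $\sup\emptyset=0$, the advantage and the hard set are

$$a_{A,M}(x)=\sup_{r\text{ admissible}}\mu(B_{A,M}(x,r))\,\eta(B_{A,M}(x,r))^2,\tag{6}$$

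$$H_N(A,M)=\{x\in A:n\,a_{A,M}(x)\le36L\}.\tag{7}$$

When $A=\mathbb R^d$ and $M=\mathrm{Id}$, we write $B(x,r)$, $a(x)$ and $H_N$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every distribution, every integer $0\le m\le m_{max}$, and all regions $A_j\in\mathcal A$, nonzero positive semidefinite matrices $M_j$ and numbers $\epsilon_j\in(0,1]$,*

$$\begin{aligned}R-R^*\le{}&\int_{H_N\setminus\bigcup_jA_j}|\eta|\,d\mu+\delta\\&+\sum_{j=1}^m\left[4\int_{H_N(A_j,M_j)}|\eta|\,d\mu+2\int_{A_j}(\epsilon_j-|\eta|)_+\,d\mu+\frac{C\tau}{\epsilon_j}\right].\end{aligned}\tag{8}$$

The regions may overlap. The classifier knows neither $m$ nor the triples $(A_j,M_j,\epsilon_j)$, so (8) can be minimized over all of them. One special case is particularly simple.

**Corollary 1.** *Suppose that, for each $j$, either $\eta\ge\epsilon_j$ on $A_j$ or $\eta\le-\epsilon_j$ on $A_j$. Then, for an absolute constant $C$,*

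$$R-R^*\le\int_{H_N\setminus\bigcup_jA_j}|\eta|\,d\mu+C\tau\sum_{j=1}^m\frac1{\epsilon_j}+\delta.\tag{9}$$

The price $\tau/\epsilon_j$ is the familiar rate under bounded noise (Massart and Nédélec 2006). Here each region has its own noise level, and nothing is assumed outside the regions.

We now compare (8) with Theorem 1 of (Zhao and Lai 2021). Let $p(x)$ be the mass of the largest ball $B(x,\rho)$ such that $\operatorname{sign}(\eta(x))\,\eta(B(x,r))\ge|\eta(x)|/2$ for all $r<\rho$. In its most favorable setting, $k_{max}=N$, that theorem bounds the excess risk by $\int_{S_N}|\eta|\,d\mu$ plus a superpolynomially small term, where

$$S_N=\{x:Np(x)\eta(x)^2\le32\ln^2N\}.\tag{10}$$

Every $r<\rho$ is admissible when $\eta(x)\neq0$, so $a\ge p\eta^2/4$. Therefore $H_N\subseteq S_N$ whenever $L\le(\ln^2N)/18$. This holds for large $N$ with $\delta=N^{-2}$, and also with the superpolynomially small $\delta=\exp(-\ln^{3/2}N)$.

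Thus the case $m=0$ recovers their bound, apart from the form of the negligible term. Up to constants, this case is the pointwise theorem of Balsubramani et al. (2019) integrated over $x$. The new content is that the same classifier satisfies (8) for all $m\ge1$ as well. Section 6 shows that the gain over both earlier bounds can be polynomial.

## 4 Convergence Rate with Assumptions

From now on $\delta=N^{-2}$, so $\tau=O(\ln N/N)$ for fixed $d$ and $V$.

**Theorem 2.** *Let $A_1,\dots,A_m\in\mathcal A$ be disjoint with total mass one, where $m\le m_{max}$. Suppose there are nonzero positive semidefinite matrices $M_j$, a function $\omega>0$ and positive constants $C_a,C_b,\alpha,\beta,\gamma$ such that:*

*(a) $P(0<|\eta(X)|<t)\le C_at^\alpha$ for all $t>0$;*

*(b) $P(\omega(X)<t)\le C_bt^\beta$ for all $t>0$;*

*(c) for $\mu$-almost every $x\in A_j$, every $B=B_{A_j,M_j}(x,r)$ of positive mass satisfies $|\eta(B)-\eta(x)|\le(\mu(B)/\omega(x))^\gamma$.*

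*Put $\kappa=2+1/\gamma$. Then*

$$R-R^*=O\Big(\tau^{\min\left\{\beta,\frac{\beta(1+\alpha)}{\alpha+\kappa\beta}\right\}}+(m\tau)^{\frac{1+\alpha}{2+\alpha}}\Big),\tag{11}$$

*with an extra factor $\ln N$ in the first term if $\kappa\beta=1$. The implied constant does not depend on $m$, the regions or the matrices. If $\omega$ is bounded below by a positive constant, the first term can be replaced by $\tau^{(1+\alpha)/\kappa}$. If $m=1$, $A_1=\mathbb R^d$ and $M_1=\mathrm{Id}$, the second term can be dropped.*

The Euclidean case contains Theorems 2 and 3 of (Zhao and Lai 2021). Their Theorem 2 corresponds to constant $\omega$. Their Theorem 3 assumes (a), (b) for $f$, the bound $|\eta(B(x,r))-\eta(x)|\le C_cr^2$, and $\mu(B(x,r))\ge C_df(x)r^d$ for $r\le D$. These conditions give (c) with $\gamma=2/d$ and $\omega$ a small multiple of $f$. For $r>D$, one uses that the bias is at most 2.

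Now suppose that $\eta(x)$ depends only on $Tx$, for an unknown $d_0\times d$ matrix $T$ with orthonormal rows. Suppose also that $(TX,Y)$ satisfies the conditions just listed in dimension $d_0$, and that $\beta(2\alpha-d_0)\le2\alpha$. Take $M_1=T^\top T$. The first term of (11) dominates, so up to logarithms the rate is

$$N^{-\min\left\{\beta,\ \frac{2\beta(1+\alpha)}{\beta d_0+2(\alpha+2\beta)}\right\}}.\tag{12}$$

This is their rate with $d_0$ in place of $d$. Under the same condition $\beta(2\alpha-d_0)\le2\alpha$, Theorem 2 of (Zhao and Lai 2019) states that (12) is a minimax lower bound in dimension $d_0$. Appending independent uniform coordinates carries that bound to dimension $d$. Theorem 2 above also lets the relevant directions differ between regions, whose number may grow with $N$.

## 5 Fast Convergence Rate for a Special Class of Distributions

We turn to the class for which Zhao and Lai (2021) obtained a dimension-free exponent. Write $x=(x_1,z)$ and $X=(X_1,Z)$. Let $f_\perp$ be the density of $Z$, with $f_\perp=1$ if $d=1$.

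**Theorem 3.** *Suppose the following hold for some positive constants.*

*(a) For $|x_1|<s_0$: $\eta(-x_1,z)=-\eta(x_1,z)$ and $f(-x_1,z)=f(x_1,z)$.*

*(b) For $|x_1|<s_0$: $c_ff_\perp(z)\le f(x)\le C_ff_\perp(z)$.*

*(c) For $|x_1|<s_0$: $c_\eta|x_1|\le\operatorname{sign}(x_1)\eta(x)\le C_\eta|x_1|$.*

*(d) For $|x_1|\ge s_0/2$: $\operatorname{sign}(x_1)\eta(x)\ge\eta_0$.*

*(e) $\mu(B(x,r))\ge C_dr^df(x)$ for all $x$ and $r\le D$, and $P(f(X)\le t)\le C_bt^\beta$ for all $t>0$.*

*Then*

$$R-R^*=\begin{cases}O(\ln N/N),&\beta>1,\\ O(\ln^2N/N),&\beta=1,\\ O\big((\ln N/N)^{\frac{2-\beta}{3-2\beta}}\big),&\beta<1.\end{cases}\tag{13}$$

*If (e) is replaced by $\mu(B(x,r))\ge f_Lr^d$ for $x$ in the support and $r\le D$, the rate is $O(\ln N/N)$.*

**Remark 1.** These are the assumptions of Theorem 4 in (Zhao and Lai 2021), without the bounds on $\nabla f$ and $\nabla^2\eta$, and with (c) weakened. Their version of (d) reads $|\eta|\ge\eta_0$. We have written out the sign, which expresses their premise that the Bayes boundary is linear. The proof applies equally to any unknown hyperplane in place of $x_1=0$.

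Their exponent under (e) is $\min\{\beta,2\beta/(2\beta+1)\}$, and (13) is strictly better for every $\beta>0$. For $\beta<1$, the new exponent exceeds both $\beta$ and $2/3$, the usual exponent for empirical risk minimization over halfspaces with margin parameter one. It comes from using Euclidean neighbors very close to the boundary and halfspaces farther away. The next theorem shows that this combination cannot be improved.

**Theorem 4.** *Let $d\ge2$ and $0<\beta<1$. Consider any sequence of possibly randomized classifiers whose excess risk is $o(1/N)$, uniformly over the distributions with $\int_{S_N}|\eta|\,d\mu=0$. For every large $N$, there is a distribution satisfying (a)–(e) of Theorem 3, with constants depending only on $d$ and $\beta$, on which*

$$R-R^*\ge c\,N^{-\frac{2-\beta}{3-2\beta}}\ln^{-4}N.\tag{14}$$

*Here $c>0$ is an absolute constant.*

**Remark 2.** The hypothesis holds for our classifier. It also holds for every classifier satisfying the general bound of Zhao and Lai with the set (10), even with an arbitrary factor in front of the integral. Some such hypothesis is needed, because a rule built for one known hyperplane has zero excess risk. Theorem 4 also shows that the price $\tau/\epsilon_j$ in (9) cannot be multiplied by $N^{-b}$ or by $\epsilon_j^b$ for any $b>0$. Otherwise the proof of Theorem 3 would contradict (14).

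**Remark 3.** For $\beta\ge1$, no classifier has a worst-case rate faster than $1/N$ when the hyperplane is unknown (Appendix E). So (13) is again optimal up to logarithms.

## 6 Examples

Table 1 compares the exponents in the setting of Section 5. We ran no new simulations. In the first three rows, the values of $\beta$ and the empirical slopes are those reported by Zhao and Lai (2021) for $d=1,2,3$. Their slopes were well above their theoretical exponents and agree with (13). For these three rows, the baseline $g_0$ already attains (13) (Appendix D).

**Table 1: Exponents of the convergence rate**

| Distribution | $\beta$ | Empirical | Zhao and Lai (2021) | Theorem 3 |
|---|---|---|---|---|
| Triangular mixture | 2 | 0.97–0.98 | 0.80 | 1 |
| Gaussian mixture | 1 | 0.99 | 0.67 | 1 |
| Laplace mixture | 1 | 1.03–1.05 | 0.67 | 1 |
| Heavier tails | 1/2 | | 0.50 | 0.75 |
| Heavier tails | 1/4 | | 0.25 | 0.70 |

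For $\beta<1$, the improvement cannot come from a better evaluation of the earlier general bounds. Take the distribution $P$ of Appendix E with $\lambda=1/N$ and $J=\lfloor N^{1-\beta}\rfloor$. At a point of a light cell with $x_1>0$, the ball of radius 5 contains exactly that cell and has negative mean label. Hence $a(x)\le1/N$, and for large $N$,

$$\int_{S_N}|\eta|\,d\mu\ge\int_{H_N}|\eta|\,d\mu\ge J\lambda/32\asymp N^{-\beta}.$$

For small $\beta$, the earlier bounds therefore barely decay, while (8) decays faster than $N^{-2/3}$.

## 7 Conclusion

One classifier can keep the general bound of adaptive kNN while competing with all choices of regions and local metrics. This replaces the ambient dimension by the relevant one in the rate for distributions with tails. It also determines, up to logarithms, the best dimension-free rate compatible with the general bound. Whether Theorem 1 can be attained at a computational cost close to that of kNN remains open.

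## Appendix

Below, $c$ and $C$ are positive constants that may change between lines. They are absolute in Appendices A and B, and may depend on the constants in the assumptions afterwards.

### A. The Local Rules

**Lemma 1.** *Fix $A,M,K$ and $x\in A$. Write $B_r=B_{A,M}(x,r)$ and $h=h_{A,M,K}$.*

*(i) If some admissible $r$ satisfies $n\mu(B_r)\eta(B_r)^2>36L$ and $K\ge\min\{n,2n\mu(B_r)\}$, then $P(h(x)\ne\operatorname{sign}\eta(x))\le\delta/2$.*

*(ii) If $|\eta(B_r)|\le\sigma_K$ whenever $\mu(B_r)\le4K/n$, then $P(h(x)\ne0)\le\delta/2$.*

*Proof.* The level sets of a nonzero quadratic form are Lebesgue null. Thus $\mu(B_r)$ increases continuously from $0$ to $\mu(A)$, and ties have probability zero.

Let $r_1<\dots<r_{n_A}$ be the neighbor distances, and put $r_{n_A+1}=\infty$. As in (Chaudhuri and Dasgupta 2014), condition on $n_A$ and $r_{k+1}$. The first $k$ samples, in random order, are then i.i.d. from the law of $(X,Y)$ given $X\in B_{r_{k+1}}$. By Hoeffding's inequality, except with probability $2ne^{-L}$,

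$$|\hat\eta_k-\eta(B_{r_{k+1}})|\le\sigma_k\quad\text{for all }k\le n_A.\tag{15}$$

(i) By symmetry assume $\eta(x)>0$. Let $k^*$ be the number of samples in $B_r$. Since $n\mu(B_r)>36L$, Chernoff's bounds give $n\mu(B_r)/2\le k^*\le2n\mu(B_r)$ except with probability $e^{-L}$. Then $k^*\le K$ and $\eta(B_r)>3\sigma_{k^*}$.

Given such a $k^*$, Hoeffding's inequality yields $\hat\eta_{k^*}>2\sigma_{k^*}$ except with probability $e^{-L}$. For $k<k^*$ we have $r_{k+1}<r$, so admissibility and (15) give $\hat\eta_k\ge-\sigma_k$. The rule therefore returns $1$. The total failure probability is at most $(2n+2)e^{-L}\le\delta/2$.

(ii) If $K\le8L$, every threshold is at least one and the rule abstains. Otherwise, except with probability $e^{-L}$, we have $\mu(B_{r_{k+1}})\le4K/n$ for all $k\le\min\{K,n_A\}$. Indeed, this is trivial if $\mu(A)\le4K/n$. If not, a neighborhood of mass $4K/n$ contains at least $2K$ samples except with probability $e^{-K/2}$. Now (15) gives $|\hat\eta_k|\le\sigma_K+\sigma_k\le2\sigma_k$ for all these $k$. ∎

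### B. Proof of Theorem 1 and Corollary 1

Put $\zeta=-g_0\eta$. At a point $x$, the baseline has excess risk $\zeta_+(x)$, and reversing it lowers the risk by $\zeta(x)$. Write $\zeta_-=\zeta_+-\zeta$.

**Lemma 2.** *Condition on $D_1$. For any local rules $h_1,\dots,h_m$ with $m\le m_{max}$ and any $\epsilon_j\in(0,1]$, the excess risk of Algorithm 2 is at most $\int\Phi\,d\mu+C\tau\sum_j\epsilon_j^{-1}+\delta/2$, where*

$$\Phi=\mathbf 1(h_j=0\text{ for all }j)\,\zeta_++2\sum_j\mathbf 1(h_j\ne0)\,(\epsilon_j-h_j\eta)_+.\tag{16}$$

*Proof.* We may assume that every $\epsilon_j\ge2/n$, since otherwise the bound exceeds one. In Steps 1 and 2 we also condition on $D_2$. For a function $\phi$ built from the weights just before an update, let $\langle\phi\rangle$ be the average of $\mathbb E\int\phi\,d\mu$ over the $n$ rounds. The excess risk equals $\langle\zeta_+-(1-q_I)\zeta\rangle$.

*Step 1: one level.* By (3), $W_i^+q_i=W_i^-u_i$. Hence (4) preserves the total weight $W$ of level $i$. All weights remain positive because $|G_i|<1/2$. With $b=|\mathcal U_0|$,

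$$1\le W\le b\pi+(1+\pi)^b\le e^{2b\pi}=e^{\delta/32}.$$

Each update multiplies a weight by $1+yG_i$, where $y\in[-1,1]$ is determined by $X$ and the past. We have $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, and $G_i^2\le\theta_i^2/2$. Therefore

$$\mathbb E[\ln(1+yG_i)\mid X,\text{past}]\ge\frac{\theta_i}{2}\big[y(\zeta(X)-\theta_i)-\theta_i|y|\big].$$

Sum over the rounds, and use that no weight exceeds $W$. The choices $y=\mathbf 1_Uq_i$ and $y=-\mathbf 1_{(\bigcup F)^c}u_i$ give

$$\langle\mathbf 1_U\,q_i(\zeta-2\theta_i)\rangle\le\frac{2}{n\theta_i}\ln\frac W\pi,\tag{17}$$

$$-\langle\mathbf 1_{(\bigcup F)^c}\,u_i\zeta\rangle\le\frac{2}{n\theta_i}\Big(\ln W+|F|\ln\frac1\pi\Big).\tag{18}$$

In (18), the shift by $\theta_i$ cancels the second order term. This is why no margin assumption is needed.

*Step 2: all levels.* Fix $U_1',\dots,U_m'\in\mathcal U_0$. Choose levels $i_j$ with $\epsilon_j/8<\theta_{i_j}\le\epsilon_j/4$. This is possible because $\theta_1=1/4$ and $\theta_I\le1/(2n)$. Define

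$$F_i=\{U_j':i_j\ge i\},\qquad i(x)=\max\{i_j:x\in U_j'\},$$

with $\max\emptyset=0$. Then $x\notin\bigcup F_i$ exactly when $i>i(x)$. Since $1-q_I=1-q_{i(x)}+\sum_{i>i(x)}u_i$, we have the pointwise identity

$$\zeta_+-(1-q_I)\zeta=\big(\zeta_-+q_{i(x)}\zeta\big)-\sum_{i=1}^I\mathbf 1_{(\bigcup F_i)^c}\,u_i\zeta.\tag{19}$$

Outside $\bigcup_jU_j'$, the term in parentheses equals $\zeta_+$. Inside, it is at most $\sum_j\mathbf 1_{U_j'}(\zeta_-+q_{i_j}\zeta)$, because every summand is nonnegative. Since $4\theta_{i_j}\le\epsilon_j$,

$$\zeta_-+q_{i_j}\zeta\le2q_{i_j}(\zeta-2\theta_{i_j})+2(\epsilon_j-\zeta)_+.$$

By (17), the first term on the right, restricted to $U_j'$, contributes at most $32\ln(W/\pi)/(n\epsilon_j)$.

For the last sum in (19), apply (18) together with

$$\sum_{i\le I}\theta_i^{-1}\le8n,\qquad\sum_{i\le I}\frac{|F_i|}{\theta_i}\le\sum_j\sum_{i\le i_j}\theta_i^{-1}\le\sum_j\frac{16}{\epsilon_j}.$$

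Its contribution is at most $\delta/2+\sum_j32\ln(1/\pi)/(n\epsilon_j)$. So the excess risk is at most

$$\int_{(\bigcup_jU_j')^c}\zeta_+\,d\mu+\sum_j\left[2\int_{U_j'}(\epsilon_j-\zeta)_+\,d\mu+\frac{64\ln(W/\pi)}{n\epsilon_j}\right]+\frac\delta2.\tag{20}$$

*Step 3: passing from $\mathcal U_0$ to $\mathcal U$.* The values of $h_{A,M,K}$ at any $2n$ points are determined by three things:

- the value of $K$;
- the intersection of $A$ with those points and the features of $D_1$;
- the signs of at most $n^3$ differences of squared distances, each linear in $M$.

An arrangement of $s$ hyperplanes in $\mathbb R^p$ has at most $(2s+1)^p$ faces. With Sauer's lemma, this shows that $\mathcal U$ has at most $\Pi=n(3n+1)^V(2n^3+1)^{d^2}$ traces on $2n$ points. In particular $|\mathcal U_0|\le\Pi$, and $\ln(W/\pi)/n\le C\tau$.

Let $U_j=\{h_j=-g_0\}$, and let $U_j'$ be its representative in $\mathcal U_0$. We use the net bound of Blumer et al. (1989). It states that, for a class with at most $\Pi$ traces on $2n$ points and for $s\ge8/n$, the probability that some member of mass greater than $s$ misses $n$ i.i.d. points is at most $2\Pi\,2^{-ns/2}$.

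Apply this to $\{U_j\triangle U:U\in\mathcal U\}$ and integrate over $s$. The result is $\mathbb E\mu(U_j\triangle U_j')\le C\tau$. Replacing each $U_j'$ by $U_j$ changes (20) by at most $4\sum_j\mu(U_j\triangle U_j')$, whose mean is at most $C\tau\sum_j\epsilon_j^{-1}$.

Finally, $\zeta=h_j\eta$ on $U_j$. Where $h_j=g_0$, we have $\zeta_+\le(\epsilon_j-h_j\eta)_+$. The integrals in (20), taken with $U_j$, therefore sum to at most $\int\Phi\,d\mu$. ∎

*Proof of Theorem 1.* Take $h_j=h_{A_j,M_j,n}$. From (16),

$$\Phi\le\mathbf 1_{(\bigcup A_j)^c}|\eta|\mathbf 1(g_0\ne\operatorname{sign}\eta)+\sum_j\mathbf 1_{A_j}\big[2(\epsilon_j-|\eta|)_++4|\eta|\mathbf 1(h_j\ne\operatorname{sign}\eta)\big].$$

Average over $D_1$. By Lemma 1(i), at a point of its region outside its hard set, each rule fails with probability at most $\delta/2$. These failures contribute at most $\delta/2+2m\delta$. Since $\delta\le\tau$, the term $2m\delta$ is absorbed into $C\tau\sum_j\epsilon_j^{-1}$. ∎

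*Proof of Corollary 1.* Take $M_j=\mathrm{Id}$. The middle term in each bracket of (8) vanishes. The radius $r=\infty$ is admissible throughout $A_j$. So either $H_N(A_j,M_j)$ is empty or $n\mu(A_j)\eta(A_j)^2\le36L$. In the latter case,

$$\int_{A_j}|\eta|\,d\mu=\mu(A_j)|\eta(A_j)|\le\frac{36L}{n\epsilon_j}\le\frac{C\tau}{\epsilon_j}.\qquad∎$$

### C. Proof of Theorem 2

Fix $\epsilon\in(0,1]$. Put $K=\min\{n,\lceil300L/\epsilon^2\rceil\}$ and $h_j=h_{A_j,M_j,K}$. For a large constant $C_1=C_1(\gamma)$, let $E$ be the union of

$$\begin{gathered}E_1=\{0<|\eta|<\epsilon\},\qquad E_2=\{\omega<C_1\tau\max(|\eta|,\epsilon)^{-\kappa}\},\\ E_3=\bigcup_j\{x\in A_j:|\eta(x)|\ge\epsilon,\ n\mu(A_j)\eta(x)^2<150L\}.\end{gathered}$$

Consider a point $x\in A_j\setminus E$ at which (c) holds. There are two cases.

- If $|\eta(x)|\ge\epsilon$, there is a neighborhood of mass $150L/(n\eta(x)^2)$. By (c), its bias and the bias of all smaller neighborhoods of positive mass are at most $(1200/C_1)^\gamma|\eta(x)|\le|\eta(x)|/2$. Since $150/4>36$, Lemma 1(i) applies.
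- If $\eta(x)=0$, use $K\le301L/\epsilon^2$. Every neighborhood $B$ of mass at most $4K/n$ has $|\eta(B)|\le(10^4/C_1)^\gamma\epsilon\le\epsilon/13\le\sigma_K$. So Lemma 1(ii) applies.

Take all $\epsilon_j=\epsilon$ in Lemma 2. In both cases $\Phi(x)=0$ except with probability $\delta/2$. Since the regions are disjoint, $\Phi\le4\max(|\eta|,\epsilon)$ everywhere. Hence

$$R-R^*\le4\int_E\max(|\eta|,\epsilon)\,d\mu+Cm\tau/\epsilon.$$

The set $E_1$ contributes at most $C\epsilon^{1+\alpha}$. On $E_3\cap A_j$ we have $|\eta|\le150L/(n\mu(A_j)\epsilon)$, so $E_3$ contributes at most $Cm\tau/\epsilon$. Split $E_2$ according to $\max(|\eta|,\epsilon)\in[t,2t)$, where $t=2^i\epsilon\le1$ and $i\ge0$. By (b), it contributes at most

$$C\tau^\beta\sum_tt^{1-\kappa\beta}\le C\tau^\beta\cdot\begin{cases}\epsilon^{1-\kappa\beta},&\kappa\beta>1,\\ \ln(2/\epsilon),&\kappa\beta=1,\\ 1,&\kappa\beta<1.\end{cases}$$

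Choose $\epsilon=\max\{\epsilon_0,(m\tau)^{1/(2+\alpha)}\}$ with $\epsilon_0=\tau^{\beta/(\alpha+\kappa\beta)}$. This proves (11), which is trivial if this choice exceeds one. If $\omega$ is bounded below, take $\epsilon_0=C\tau^{1/\kappa}$ instead, which makes $E_2$ empty.

In the Euclidean case take $\epsilon=\epsilon_0$. Then $\epsilon^2/\tau\to\infty$, so $E_3$ is eventually empty. The first case above gives $H_N\cap\{\eta\ne0\}\subseteq E_1\cup E_2$ up to a null set. Apply Theorem 1 with no regions. ∎

### D. Proof of Theorem 3

Let $0<x_1<s_0/2$ and $r\le r_0=\min\{D,s_0/2\}$. The ball $B(x,r)$ is a union of chords $(x_1-h,x_1+h)\times\{z'\}$, all inside the strip $|x_1|<s_0$. The function $\eta f$ is odd in the first coordinate, so

$$\int_{x_1-h}^{x_1+h}(\eta f)(y,z')\,dy=\int_{|x_1-h|}^{x_1+h}(\eta f)(y,z')\,dy\ge2c_fc_\eta x_1hf_\perp(z').$$

The integral of $f$ over the chord is at most $2C_fhf_\perp(z')$. Thus $\eta(B(x,r))\ge(c_fc_\eta/C_f)x_1$ whenever the ball has positive mass. The case $x_1<0$ is symmetric. Therefore

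$$a(x)\ge c\,x_1^2\,\mu(B(x,r_0))\qquad\text{for }|x_1|<s_0/2.\tag{21}$$

For $0<u\le s_0/2$, apply Corollary 1 to $\{x_1\ge u\}$ and $\{x_1\le-u\}$. By (c) and (d), we may take $\epsilon_1=\epsilon_2=cu$. This gives

$$R-R^*\le\int_{H_N\cap\{|x_1|<u\}}|\eta|\,d\mu+C\tau/u.\tag{22}$$

If $\mu(B(x,r_0))$ is bounded below, (21) confines the integral to $x_1^2\le C\tau$. Taking $u=s_0/2$ then gives $O(\tau)$.

Under (e), it is confined to $x_1^2\le C\tau/f_\perp(z)$. Also, by (b),

$$2s_0c_f\,P(f_\perp(Z)\le t)\le P(f(X)\le C_ft)\le Ct^\beta.$$

Integrating first in $x_1$, we bound the integral in (22) by

$$C\,\mathbb E\min\Big\{u^2,\frac{\tau}{f_\perp(Z)}\Big\}\le C\int_0^{u^2}\min\{1,(\tau/s)^\beta\}\,ds.$$

For $\beta>1$ this is $O(\tau)$, and for $\beta=1$ it is $O(\tau\ln N)$. In these cases take $u=s_0/2$. For $\beta<1$ it is $O(\tau^\beta u^{2-2\beta})$, and $u=\tau^{(1-\beta)/(3-2\beta)}$ proves (13). ∎

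For the statement about $g_0$ in Section 6, consider a point with $|x_1|\ge s_0/2$. On the ball of radius $\min\{D,s_0/4\}$ around it, $\eta$ has constant sign and $|\eta|\ge c$. So $a(x)\ge cf(x)$, and the part of $H_N$ with $|x_1|\ge s_0/2$ has mass $O(\tau^\beta)$. By Lemma 1(i) and the calculation above, $g_0$ attains (13) when $\beta\ge1$.

### E. Proof of Theorem 4

We construct a distribution $P$ with many light cells. For each light cell we construct a nearby distribution that has no hard points with $\eta\ne0$, and has the opposite Bayes label on a thin slice of that cell. The classifier must be right under each alternative, and so it is often wrong under $P$.

*Step 1: the distribution $P$.* Let $e$ be a unit vector in $\mathbb R^{d-1}$, and let $\varphi(z)\propto(1-\|z\|^2)_+^2$ be a density. Define the cells

$$\Gamma_i=[-3,1]\times\{z:\|z-10ie\|<1\},\qquad i=0,\dots,J.$$

Their diameters are below 5 and their mutual distances are at least 8. Let $J\le\lambda^{\beta-1}$. Give the light cells $i\ge1$ mass $\lambda_i=\lambda$, and put $\lambda_0=1-J\lambda$. On $\Gamma_i$ set

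$$f(x)=\tfrac14\lambda_i\,\varphi(z-10ie).$$

Let $\eta_P(x)=x_1/4$, clipped to $[-1,1]$ off the support. Conditions (a)–(d) hold with $s_0=1$.

For $x\in\Gamma_i$ and $r\le1/8$, the ball $B(x,r)$ contains a set of volume $cr^d$ on which $f\ge f(x)/2$. It is obtained by moving $z$ toward the center of the cell. By compactness, also $\mu(B(x,1/8))\ge c\lambda_i$. Finally,

$$P(f(X)\le s)\le\min\{1,Cs\}+J\min\{\lambda,Cs\}\le2(Cs)^\beta.$$

Thus (e) holds. Now choose

$$\lambda=N^{-\frac1{3-2\beta}},\quad J=\Big\lfloor\frac{\lambda^{\beta-1}}{\ln^4N}\Big\rfloor,\quad t=\frac1{2\sqrt{N\lambda}},\quad T_i=\frac{C_0\ln N}{\sqrt{N\lambda_i}},\quad T=T_1,$$

where $C_0=C_0(d)$ is large. For large $N$ we have $2t\le T\le1/20$, $T_0\le T$ and $\lambda/(3T)<1$.

*Step 2: the alternatives.* For $a,b>0$, let $\psi_{a,b}(y)=y\,\mathbf 1(y\notin(-a,b))$. For $1\le j\le J$, let $Q_j$ have density $f$ and regression function

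$$4\eta(x)=\begin{cases}\psi_{T_i,T_i}(x_1),&x\in\Gamma_i,\ i\ne j,\\ \psi_{t,T}(x_1-2t),&x\in\Gamma_j.\end{cases}$$

For $v\ge b$ and $h>0$,

$$\int_{v-h}^{v+h}\psi_{a,b}(y)\,dy\ge\int_v^{v+h}y\,dy-\frac{h^2}2=vh.\tag{23}$$

Symmetrically, the integral is at most $vh$ when $v\le-a$.

We claim that, under $Q_j$, no point $x\in\Gamma_i$ with $v:=4\eta(x)\ne0$ lies in $S_N$. Decompose the balls around $x$ into chords parallel to the first axis, truncated to $[-3,1]$. The density is constant on each chord.

First let $r\le1/8$. If $|x_1|\le1/2$, no chord is truncated. By (23), the mean of $4\eta$ on each chord has the sign of $v$ and magnitude at least $|v|/2$. If $|x_1|>1/2$, the same holds for every value of $4\eta$ on each chord. Hence $p(x)\ge c\lambda_i$. For large $C_0$, this proves the claim whenever $|v|\ge T_i$.

The remaining points lie in $\Gamma_j$ and have $-T<v\le-t$, so $|x_1|\le T$. Consider a chord in $\Gamma_j$ whose half-length before truncation is $h$.

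- If $h\le2$, truncation removes only positive values of $\psi_{t,T}(\cdot-2t)$. So the mean of $4\eta$ is at most $v/2$.
- If $h>2$, the truncated chord has midpoint at most $-1/4$. Since $4\eta(y,z)\le y$ on $\Gamma_j$, the mean is at most $-1/4\le v/2$.

Any ball around $x$ that meets another cell contains all of $\Gamma_j$, and $\int_{\Gamma_j}4\eta\,d\mu\le-\lambda$. In the other cells, the truncated chords have midpoints at most $x_1\le T$, and $4\eta(y,z)\le y+T$. If such a ball has mass $q\le\lambda/(3T)$, its mean of $4\eta$ is therefore at most $-\lambda/q+2T\le-T\le v/2$.

It follows that $p(x)\ge\lambda/(3T)$. Since $T$ decays polynomially, for large $N$,

$$Np(x)\eta(x)^2\ge\frac{N\lambda t^2}{48T}=\frac1{192T}>32\ln^2N.$$

This proves the claim, so $\int_{S_N}|\eta|\,d\mu=0$ under every $Q_j$.

*Step 3: indistinguishability.* Two $\pm1$ variables with means $s,s'\in[-0.8,0.8]$ have Kullback–Leibler divergence at most $3(s-s')^2$. Outside the strips where $\eta=0$, the two regression functions differ only in $\Gamma_j$, by $t/2$. The strip in $\Gamma_i$ has mass at most $C\lambda_iT_i$, and the difference there is at most $CT_i$. Consequently,

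$$\mathrm{KL}(P^N\|Q_j^N)\le\tfrac34N\lambda t^2+CN(T_0^3+J\lambda T^3)=\tfrac3{16}+O(1/\ln N).$$

Here we used $N\lambda^\beta(N\lambda)^{-3/2}=1$. By Pinsker's inequality, the total variation distance is at most $1/2$ for large $N$.

*Step 4: the risk.* The slice $\Sigma_j=\Gamma_j\cap\{t/2\le x_1\le t\}$ has mass $\lambda t/8$. Let $\xi_j\in[0,1]$ be the probability, given the training data, that the classifier returns $1$ at a point drawn from $\mu$ conditioned on $\Sigma_j$.

Under $Q_j$, we have $\eta\le-t/4$ on $\Sigma_j$. The excess risk is thus at least $\mathbb E_{Q_j}\xi_j/(128N)$. By hypothesis, $\max_j\mathbb E_{Q_j}\xi_j\to0$. Step 3 then gives $\mathbb E_P\xi_j\le3/4$ for all $j$ and large $N$.

Under $P$, we have $\eta_P\ge t/8$ on each of the disjoint slices. Therefore

$$R-R^*\ge J\cdot\frac14\cdot\frac{\lambda t}8\cdot\frac t8=\frac J{1024N},$$

which is (14). ∎

For Remark 3, use the single cell $\Gamma_0$ with the regression functions $x_1/4$ and $(x_1-N^{-1/2})/4$. For large $N$, each satisfies (a)–(e) about its own hyperplane, with $s_0=1/2$ and any $\beta$, if $\varphi$ is taken uniform on the unit ball. The divergence between the two samples is at most $3/16$. On the middle third of the strip between the hyperplanes, which has mass $cN^{-1/2}$, the two functions have opposite signs and magnitudes at least $cN^{-1/2}$. So every classifier has excess risk at least $c/N$ under one of them.
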